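\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tL}{\tilde{\Lambda}}
\newcommand{\tXi}{\tilde{\Xi}}

\title{A short proof for the two-sample test in\\ high-dimension, strongly spiked eigenvalue models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quotation}
\noindent{\it Abstract:}
Aoshima and Yata constructed a test for the equality of two high-dimensional mean vectors under the strongly spiked eigenvalue (SSE) model. We give a short, self-contained proof of their main result: the test statistic is asymptotically normal, and the test has the nominal asymptotic size and an explicit asymptotic power. The proof treats the leading dual eigenvectors together and expands none of them individually. One inequality controls the interaction between the two samples. The statistic and the conclusions are unchanged, and two assumptions are relaxed: the spiked eigenvalues may coincide, and the moment conditions reduce to a variance bound for quadratic forms.

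\medskip
\noindent{\it Key words and phrases:} Cross-data matrix, dual eigenspace, HDLSS, noise reduction, two-sample test.
\end{quotation}

\section{Introduction}

In high-dimension, low-sample-size (HDLSS) data, a few eigenvalues of the covariance matrix are often much larger than the others, and this changes the behavior of tests on means. Let $\pi_1$ and $\pi_2$ be $p$-variate populations, not necessarily Gaussian. Let $\pi_i$ have mean $\mu_i$ and covariance matrix $\Sigma_i=\sum_{j=1}^p\lambda_{ij}h_{ij}h_{ij}^T$, where $\lambda_{i1}\ge\dots\ge\lambda_{ip}>0$ and the $h_{ij}$ are orthonormal. From two independent i.i.d.\ samples $x_{i1},\dots,x_{in_i}$, with $n_i\ge4$, we wish to test
\begin{equation}
H_0:\mu_1=\mu_2\quad\text{vs.}\quad H_1:\mu_1\ne\mu_2. \label{hyp}
\end{equation}
The sample means and the unbiased sample covariance matrices are denoted by $\bar x_i$ and $S_i$. All limits are taken as $m=\min\{p,n_1,n_2\}\to\infty$.

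Bai and Saranadasa (1996), Chen and Qin (2010) and Aoshima and Yata (2015) tested \eqref{hyp} with an unbiased estimator of $\|\mu_1-\mu_2\|^2$. Its normal approximation under $H_0$ rests on the condition $\lambda_{i1}^2/\tr(\Sigma_i^2)\to0$. Aoshima and Yata (2018), hereafter AY, studied the SSE model, in which this ratio stays away from zero. They projected out the spiked directions and estimated the resulting statistic by the noise-reduction (NR) method of Yata and Aoshima (2012). They estimated its variance with the help of the cross-data-matrix (CDM) method of Yata and Aoshima (2010). Their main result, Theorems 5 and 6 of AY, gives the asymptotic normality, size and power of this test. Aoshima and Yata (2019) applied the same construction to classification, and Wang and Xu (2018) studied other tests for spiked covariances.

The only proof of this result that we know is the original one. It expands each sample eigenvector, each score, and the inner products between eigenvectors from the two samples. It takes about fifty numbered displays and draws on lemmas of Yata and Aoshima (2012, 2013) and a limit theorem of Aoshima and Yata (2015). We replace these expansions by three observations.
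\begin{enumerate}
\item The scores enter the statistic only through sums over the spikes. In suitable coordinates, the true and estimated sums are quadratic forms whose small matrices differ negligibly. So it is unnecessary to match sample eigenvectors with population eigenvectors.
\item The samples are independent. Hence a bound for each sample against a fixed matrix also bounds products between the samples. The same inequality serves for the statistic and for its variance estimator.
\item The CDM estimator is a squared distance to the set of low-rank matrices. The spikes can therefore be removed from it without being estimated.
\end{enumerate}

Several tools come from earlier work. The splitting of the dual covariance matrix into a low-rank part and a nearly spherical part is the basis of Jung and Marron (2009) and Yata and Aoshima (2012, 2013). Nakayama (2026) combined it with Weyl's inequality to bound NR and CDM eigenvalues for sub-Gaussian data, and our treatment of the NR eigenvalues is the same in substance. Our subspace bound is the residual argument of Davis and Kahan (1970). The first observation is related to the exactness of the Nystr\"om approximation for low-rank matrices. The martingale approach to normality follows Bai and Saranadasa (1996) and Chen and Qin (2010). Apart from elementary probability and linear algebra, we quote only Weyl's inequality, the Eckart--Young theorem and a martingale central limit theorem.

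Section 2 gives the assumptions and treats the case of known eigenvectors. Section 3 gives the estimates for one sample. Section 4 states the main theorems, and Section 5 concludes. Appendices A to C contain all the proofs.

\section{Asymptotic Properties of $T_*$}

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The letter $c$ denotes constants that do not depend on $p,n_1,n_2$.

\subsection{Strongly Spiked Eigenvalue Model}

Write $x_{il}=\mu_i+\sum_{j=1}^p\lambda_{ij}^{1/2}z_{ijl}h_{ij}$, so that $z_{il}=(z_{i1l},\dots,z_{ipl})^T$ has mean zero and covariance $I_p$. For fixed positive integers $k_1,k_2$, put
\[
A_i=I_p-\sum_{j=1}^{k_i}h_{ij}h_{ij}^T,\quad \mu_{i*}=A_i\mu_i,\quad v_{il}=A_i(x_{il}-\mu_i),\quad \Sigma_{i*}=A_i\Sigma_iA_i,\quad \sigma_i=\|\Sigma_{i*}\|_F .
\]
We use the following conditions, for $i=1,2$.
\begin{description}
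\item[(C-i)] $\Var(z_{il}^TMz_{il})\le c\|M\|_F^2$ for every symmetric matrix $M$.
\item[(C-ii)] $\liminf\lambda_{ik_i}/\sigma_i>0$ and $\lambda_{i,k_i+1}/\sigma_i\to0$.
\item[(C-iii)] $\lambda_{i1}^2/(n_i\sigma_i^2)\to0$.
\item[(C-iv)] $\mu_{1*}^T\Sigma_{i*}\mu_{1*}+\mu_{2*}^T\Sigma_{i*}\mu_{2*}=o(\sigma_i^2)$, and $(h_{ij}^T\mu_i)^2+(h_{ij}^T\mu_{i'*})^2=O(\lambda_{ij}/n_i)$ for $j\le k_i$ and $i'\ne i$.
\end{description}

\begin{remark}\label{rem}
Conditions (C-iii) and (C-iv) are (A-ix) and (A-x) of AY, where $\sigma_i^2$ is written $\Psi_{i(k_i+1)}$. Condition (C-ii) is their (A-vi) without the requirement $\liminf\lambda_{ij}/\lambda_{ij'}>1$ for $j<j'\le k_i$.

Condition (C-i) follows from their (A-viii), and even from their weaker (A-i). Under (A-i), $x_{il}-\mu_i$ is a linear image of a vector $w$ with mean zero, identity covariance and uniformly bounded $E(w_s^4)$. Moreover, $E(w_s^2w_t^2)=1$ and $E(w_sw_tw_uw_v)=0$ whenever $s\notin\{t,u,v\}$. Hence
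\[
\Var(w^TMw)=\sum_sM_{ss}^2\{E(w_s^4)-1\}+2\sum_{s\ne t}M_{st}^2\le c\|M\|_F^2 .
\]
Since $z_{il}=Ww$ for a matrix $W$ with $WW^T=I_p$, and $\|W^TMW\|_F=\|M\|_F$, we obtain (C-i).
\end{remark}

\subsection{Asymptotic Normality of $T_*$}

When the $A_i$ are known, the statistic of AY is
\[
T_*=\sum_{i=1}^2\frac{\sum_{l\ne s}x_{il}^TA_ix_{is}}{n_i(n_i-1)}-2\bar x_1^TA_1A_2\bar x_2 .
\]
Let $d=\mu_{1*}-\mu_{2*}$. The mean of $T_*$ is $\Delta_*=\|d\|^2$ and its variance is $K_*=K_{1*}+K_{2*}$, where
\[
K_{1*}=2\sum_{i=1}^2\frac{\sigma_i^2}{n_i(n_i-1)}+4\frac{\tr(\Sigma_{1*}\Sigma_{2*})}{n_1n_2},\qquad
K_{2*}=4\sum_{i=1}^2\frac{d^T\Sigma_{i*}d}{n_i}.
\]
Put $\tau=\sigma_1/n_1+\sigma_2/n_2$. We have $0\le\tr(\Sigma_{1*}\Sigma_{2*})\le\sigma_1\sigma_2$, and (C-ii) gives $\|\Sigma_{i*}\|=o(\sigma_i)$. Thus
\begin{equation}
\tau^2\le K_{1*}\le3\tau^2\quad\text{and}\quad K_{2*}\le o(\tau)\Delta_* . \label{scale}
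\end{equation}

\begin{proposition}\label{clt}
Suppose that (C-i) and (C-ii) hold and $\limsup\Delta_*^2/K_{1*}<\infty$. Then $K_*/K_{1*}\to1$ and $(T_*-\Delta_*)/K_*^{1/2}\Rightarrow N(0,1)$.
\end{proposition}

\section{Estimation of Eigenstructures}

This section concerns one population, so the index $i$ is dropped. The letter $B$ stands for any matrix with $p$ rows that is nonrandom or independent of the sample.

\subsection{Signal and Noise in the Dual Space}

Let $H=[h_1,\dots,h_k]$, $\Lambda=\diag(\lambda_1,\dots,\lambda_k)$ and $X=[x_1,\dots,x_n]$. Let $\one=(1,\dots,1)^T\in\mathbb R^n$ and $P=I_n-\one\one^T/n$. Define
\[
Z=\frac{(z_{jl})_{j\le k,\,l\le n}}{(n-1)^{1/2}},\qquad Y=\Lambda^{1/2}Z,\qquad V=\frac{[v_1,\dots,v_n]}{(n-1)^{1/2}},\qquad N=V^TV-\delta I_n,
\]
where $\delta=\tr(\Sigma_*)/(n-1)$. Then $(n-1)^{-1/2}(X-\mu\one^T)=HY+V$ and $H^TV=0$. Hence the dual sample covariance matrix $S_D=PX^TXP/(n-1)$ satisfies
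\begin{equation}
S_D-\delta P=P(Y^TY+N)P. \label{dual}
\end{equation}
Set $z_{0l}=1$, and let $\dot Z$ be $Z$ with the additional row $j=0$, namely $(n-1)^{-1/2}\one^T$. For a square matrix $M$, let $\diag(M)$ be its diagonal part.

\begin{lemma}\label{noise}
Under (C-i) and (C-ii),
\begin{enumerate}
\item[(a)] $\dot Z\dot Z^T=I_{k+1}+o_P(1)$ and $\|N\|=o_P(\sigma)$;
\item[(b)] $\|\diag(N)\|_F+\|N\dot Z^T\|_F+\|\dot ZN\one\|=O_P(n^{-1/2}\sigma)$;
\item[(c)] $\|B^TV\|_F+n^{1/2}\|B^TV\dot Z^T\|_F\le O_P(1)\|\Sigma_*^{1/2}B\|_F$.
\end{enumerate}
\end{lemma}

\subsection{Eigenvalues and the Leading Eigenspace}

Let $\hat\lambda_1\ge\dots\ge\hat\lambda_{n-1}$ be the eigenvalues of $S_D$ on $\one^\perp$, with orthonormal eigenvectors $\hat u_j=(\hat u_{j1},\dots,\hat u_{jn})^T$. For $j\le k$, the sample eigenvectors and the NR estimators are
\[
\hat h_j=\frac{XP\hat u_j}{\{(n-1)\hat\lambda_j\}^{1/2}},\qquad
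\tilde\lambda_j=\hat\lambda_j-\frac{\sum_{s=j+1}^{n-1}\hat\lambda_s}{n-1-j},\qquad
\tilde h_j=\frac{XP\hat u_j}{\{(n-1)\tilde\lambda_j\}^{1/2}} .
\]
Put
\[
U=[\hat u_1,\dots,\hat u_k],\qquad R=P-UU^T,\qquad F=YU,\qquad \tL=\diag(\tilde\lambda_1,\dots,\tilde\lambda_k).
\]
Here $R$ is an orthogonal projection and $F$ is $k\times k$.

\begin{lemma}\label{spec}
Under (C-i) to (C-iii), $\tL$ is positive definite with probability tending to one, and
\begin{enumerate}
\item[(a)] $\|\tL-F^TF\|=o_P(\sigma)$ and $\|\tL^{-1}\|=O_P(1/\sigma)$;
\item[(b)] $\|YR\|^2=o_P(\sigma)$ and $(ZU)(ZU)^T=I_k+o_P(1)$;
\item[(c)] $\|U^TN\one\|=o_P(\sigma)$ and $\|B^TVU\|_F\le O_P(n^{-1/2})\|\Sigma_*^{1/2}B\|_F$.
\end{enumerate}
\end{lemma}

Part (b) says that $ZU$ is nearly orthogonal. We never need it to be nearly diagonal, and so no gaps between the spikes are required.

\subsection{Bias-Reduced Scores}

Let $\hat u_j^{(l)}$ be $\hat u_j$ with its $l$th entry replaced by $-\hat u_{jl}/(n-1)$. AY estimate the score $x_{jl}=h_j^Tx_l$ by
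\begin{equation}
\tilde x_{jl}=\frac{(n-1)^{1/2}}{(n-2)\tilde\lambda_j^{1/2}}\,(XP\hat u_j^{(l)})^Tx_l . \label{score}
\end{equation}
Define two $k\times n$ matrices and a $p$-vector by
\[
\Xi=\frac{(x_{jl})}{(n-1)^{1/2}},\qquad \tXi=\frac{(\tilde x_{jl})}{(n-1)^{1/2}},\qquad
r=\frac1n\sum_{l=1}^n\sum_{j=1}^k(\tilde x_{jl}\tilde h_j-x_{jl}h_j).
\]

\begin{proposition}\label{scores}
Under (C-i) to (C-iv),
\begin{align}
&\|\tXi L\|_F^2-\|\Xi L\|_F^2=o_P(\sigma)\quad\text{for $L=I_n$ and for $L=\one$}, \label{norms}\\
&\|B^Tr\|\le o_P(n^{-1/2}\sigma)\|\Lambda^{-1/2}H^TB\|_F+O_P(n^{-1})\|\Sigma_*^{1/2}B\|_F. \label{resid}
\end{align}
\end{proposition}

The idea is to write $\Xi L=FG$, where $G$ is bounded in probability. It turns out that $\tXi L$ is close to $\tL^{1/2}G$, so \eqref{norms} reduces to the comparison of $\tL$ with $F^TF$ in Lemma \ref{spec}(a).

\section{Test Procedure for Strongly Spiked Eigenvalue Model}

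\subsection{Asymptotic Normality of the Test Statistic}

With the index $i$ restored, the test statistic of AY is
\begin{align*}
\widehat T_*={}&\sum_{i=1}^2\frac{\sum_{l\ne s}\big(x_{il}^Tx_{is}-\sum_{j=1}^{k_i}\tilde x_{ijl}\tilde x_{ijs}\big)}{n_i(n_i-1)}\\
&-\frac2{n_1n_2}\sum_{l=1}^{n_1}\sum_{s=1}^{n_2}\Big(x_{1l}-\sum_{j=1}^{k_1}\tilde x_{1jl}\tilde h_{1j}\Big)^T\Big(x_{2s}-\sum_{j=1}^{k_2}\tilde x_{2js}\tilde h_{2j}\Big).
\end{align*}

\begin{theorem}\label{main1}
Under (C-i) to (C-iv), $\widehat T_*-T_*=o_P(K_{1*}^{1/2})$. If in addition $\limsup\Delta_*^2/K_{1*}<\infty$, then $(\widehat T_*-\Delta_*)/K_*^{1/2}\Rightarrow N(0,1)$.
\end{theorem}

\subsection{Size and Power}

Split the $i$th sample into its first $n_i'=\lceil n_i/2\rceil$ and its last $n_i''=n_i-n_i'$ observations. Let $X_i'$ and $X_i''$ be the two data matrices, each centered at its own sample mean. The cross data matrix is
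\[
S_{iD(1)}=\{(n_i'-1)(n_i''-1)\}^{-1/2}(X_i')^TX_i''.
\]
Let $\widehat\Psi_i$ be the sum of its squared singular values, omitting the $k_i$ largest. With $\widehat A_i=I_p-\sum_{j\le k_i}\hat h_{ij}\hat h_{ij}^T$, the variance estimator of AY is
\[
\widehat K_{1*}=2\sum_{i=1}^2\frac{\widehat\Psi_i}{n_i(n_i-1)}+4\frac{\tr(S_1\widehat A_1S_2\widehat A_2)}{n_1n_2}.
\]

\begin{proposition}\label{var}
Under (C-i) to (C-iii), $\widehat K_{1*}/K_{1*}=1+o_P(1)$.
\end{proposition}

Let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$. The test is
\begin{equation}
\text{reject }H_0\iff \widehat T_*/\widehat K_{1*}^{1/2}>z_\alpha . \label{test}
\end{equation}
As $A_1$ and $A_2$ may differ, $\Delta_*$ need not vanish under $H_0$. The last condition is (A-vii) of AY.
\begin{description}
\item[(C-v)] $\Delta_*^2/K_{1*}\to0$ under $H_0$.
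\end{description}

\begin{theorem}\label{main2}
Under (C-i) to (C-v), the test \eqref{test} satisfies
\[
\text{size}=\alpha+o(1)\quad\text{and}\quad
\text{power}=\Phi\bigg(\frac{\Delta_*}{K_*^{1/2}}-z_\alpha\Big(\frac{K_{1*}}{K_*}\Big)^{1/2}\bigg)+o(1).
\]
\end{theorem}

By Remark \ref{rem}, Theorem \ref{main1}, Proposition \ref{var} and Theorem \ref{main2} contain Theorem 5, Lemma 3 and Theorem 6 of AY, respectively. As in AY, the ratios $n_1/n_2$, $\sigma_1/\sigma_2$ and $\lambda_{i1}/\lambda_{ik_i}$ may be unbounded.

\section{Conclusion}

The validity of \eqref{test} depends on the leading dual eigenspace as a whole, and not on the consistency of individual eigenvectors. Arguing at that level shortens the proof and allows tied spikes. Condition (C-i) also covers the skew normal populations in Section S4.2 of AY. These satisfy (A-i) but not (A-viii), and AY found by simulation that the test works well for them.

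\appendix
\section{Appendix: Proof for Section 2}

Let $v$ and $v'$ be independent noise vectors $v_{il}$, from the same or different populations, with covariances $\Sigma_*$ and $\Sigma_*'$. The Frobenius norm of a positive-semidefinite matrix is at most its trace. So, for positive-semidefinite $M$, (C-i) gives
\begin{equation}
E(z_{ijl}^4)\le c,\qquad E\{(v^TMv)^2\}\le c\{\tr(M\Sigma_*)\}^2,\qquad E\{(v^Tv')^4\}\le c\{\tr(\Sigma_*\Sigma_*')\}^2. \label{mom}
\end{equation}
The third bound follows by applying the second twice, first conditionally on $v'$.

We use the following theorem of Heyde and Brown (1970). If $\zeta_a$ are finitely many martingale differences for a filtration $(\mathcal F_a)$ and $\sum_aE(\zeta_a^2)=1$, then
\begin{equation}
\sup_x\Big|\Pr\Big(\sum_a\zeta_a\le x\Big)-\Phi(x)\Big|\le c\Big[\sum_aE(\zeta_a^4)+\Var\Big\{\sum_aE(\zeta_a^2\mid\mathcal F_{a-1})\Big\}\Big]^{1/5}. \label{HB}
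\end{equation}

\begin{proof}[Proof of Proposition \ref{clt}]
By \eqref{scale}, $K_{2*}=o(\tau^2)$ and $K_*/K_{1*}\to1$. List the vectors $v_{1l}/n_1$ and $-v_{2l}/n_2$ as $\xi_1,\dots,\xi_{n_1+n_2}$. Put $s_a=\sum_{b<a}\xi_b$ and $Q=2\sum_as_a^T\xi_a$. With $\bar v_i=\sum_lv_{il}/n_i$,
\[
T_*-\Delta_*=Q+2d^T(\bar v_1-\bar v_2)+\sum_{i=1}^2\frac{\sum_{l\ne s}v_{il}^Tv_{is}}{n_i^2(n_i-1)} .
\]
The last two terms are centered, with variances $K_{2*}$ and $O(\sum_i\sigma_i^2/n_i^4)$, so they are $o_P(\tau)$. Also $\Var(Q)=K_{1*}\{1+o(1)\}$. It remains to apply \eqref{HB} to the martingale $Q/\Var(Q)^{1/2}$.

Let $C_a=\Var(\xi_a)$ and $C=\sum_aC_a=\Sigma_{1*}/n_1+\Sigma_{2*}/n_2$. Then $\tr(C^2)\le\tau^2$ and $\tr(C^4)\le\|C\|^2\tau^2=o(\tau^4)$. Set $w_a=1/n_i$ when $\xi_a$ comes from $\pi_i$. Then $C_a\preceq w_aC$, $\sum_aw_a=2$ and $\sum_aw_a^2\to0$. The conditional variance of $s_a^T\xi_a$ is $q_a=s_a^TC_as_a$. It satisfies $E(q_a)\le w_a\tau^2$ and, by \eqref{mom},
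\[
\Var(q_a)\le\sum_b\Var(\xi_b^TC_a\xi_b)+2\tr\{(C_aC)^2\}
\le w_a^2\Big\{c\tau^4\sum_bw_b^2+2\tr(C^4)\Big\}=w_a^2\,o(\tau^4)
\]
uniformly in $a$. Adding standard deviations gives $\Var(\sum_aq_a)=o(\tau^4)$. By \eqref{mom} again,
\[
\sum_aE\{(s_a^T\xi_a)^4\}\le c\sum_aE(q_a^2)\le c\tau^4\sum_aw_a^2=o(\tau^4).
\]
Hence the right side of \eqref{HB} tends to zero.
\end{proof}

\section{Appendix: Proofs for Section 3}

We discard events of vanishing probability without further comment.

\begin{proof}[Proof of Lemma \ref{noise}]
The claim on $\dot Z\dot Z^T$ follows from Chebyshev's inequality. By (C-i), $\Var(\|v_l\|^2)\le c\sigma^2$, so $E\|\diag(N)\|_F^2\le c\sigma^2/n$. Since $\|\dot Z\|=O_P(1)$, it now suffices to prove the other bounds on $N$ for $N_o=N-\diag(N)$.

Expand $(n-1)^4\tr(N_o^4)$ as the sum of $(v_a^Tv_b)(v_b^Tv_s)(v_s^Tv_t)(v_t^Tv_a)$ over indices with $a\ne b$, $b\ne s$, $s\ne t$ and $t\ne a$. A term with four distinct indices has mean $\tr(\Sigma_*^4)\le\lambda_{k+1}^2\sigma^2$. There are at most $2n^3$ other terms, each with absolute mean at most $c\sigma^4$ by H\"older's inequality and \eqref{mom}. Thus
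\[
E\|N_o\|^4\le E\tr(N_o^4)\le c(\lambda_{k+1}^2\sigma^2+\sigma^4/n)=o(\sigma^4),
\]
which proves (a).

Fix $0\le j\le k$, and note that $E(z_{js}v_s)=0$. For $l\ne s$, the variable $\eta_{ls}=z_{js}v_s^Tv_l$ has conditional mean zero given either $x_l$ or $x_s$. Also $E(\eta_{ls}^2)\le c\sigma^2$ by the Cauchy--Schwarz inequality and \eqref{mom}. Variables with different index sets $\{l,s\}$ are therefore uncorrelated, and
\[
E\Big\{\Big(\sum_{s:\,s\ne l}\eta_{ls}\Big)^2\Big\}\le cn\sigma^2,\qquad E\Big\{\Big(\sum_l\sum_{s:\,s\ne l}\eta_{ls}\Big)^2\Big\}\le cn^2\sigma^2 .
\]
Divided by $(n-1)^{3/2}$, these sums are the entries of $N_o\dot Z^T$ and of $\dot ZN_o\one$. This proves (b).

For (c), condition on $B$. The vectors $z_{jl}B^Tv_l$, $l\le n$, are independent and centered, and $E\|z_{jl}B^Tv_l\|^2\le c\|\Sigma_*^{1/2}B\|_F^2$ in the same way. So $E\|B^TV\|_F^2+nE\|B^TV\dot Z^T\|_F^2\le c\|\Sigma_*^{1/2}B\|_F^2$, and Markov's inequality applies.
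\end{proof}

\begin{proof}[Proof of Lemma \ref{spec}]
Let $\gamma_j=\hat\lambda_j-\delta$ and $\Gamma=\diag(\gamma_1,\dots,\gamma_k)$. By Lemma \ref{noise}(a), $ZPZ^T=I_k+o_P(1)$. So $PY^TYP$ has rank $k$, and its nonzero eigenvalues lie in $[\lambda_k/2,2\lambda_1]$. Weyl's inequality says that a symmetric perturbation moves each ordered eigenvalue by at most its operator norm. Since $\|N\|=o_P(\lambda_k)$, \eqref{dual} yields
\[
\lambda_k/3\le\gamma_j\le3\lambda_1\quad(j\le k),\qquad |\gamma_j|\le\|N\|\quad(j>k).
\]

(a) The shift $\delta$ cancels in the definition of $\tilde\lambda_j$, so $\|\tL-\Gamma\|\le\|N\|+c\lambda_1/n=o_P(\sigma)$. In particular $\tL\succeq(\lambda_k/4)I_k$. Finally, $\Gamma=F^TF+U^TNU$ by \eqref{dual}.

(b) By \eqref{dual}, $RY^TYR=\sum_{j>k}\gamma_j\hat u_j\hat u_j^T-RNR$, so $\|YR\|^2\le2\|N\|$. Hence $\|ZR\|^2\le2\|N\|/\lambda_k=o_P(1)$, and $ZUU^TZ^T=ZPZ^T-ZRZ^T=I_k+o_P(1)$.

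(c) Let $\Pi$ be the orthogonal projection onto the row space of $\dot Z$, and put $\theta=\|(I_n-\Pi)U\|$. By Lemma \ref{noise}(a), $\|M\Pi\|_F\le2\|M\dot Z^T\|_F$ for all $M$ with $n$ columns. The matrix $I_n-\Pi$ annihilates $\one$ and $Y^T$. So the eigenvalue equation $U\Gamma=P(Y^TY+N)U$ gives $(I_n-\Pi)U\Gamma=(I_n-\Pi)NU$, and
\[
\gamma_k\theta\le\|NU\|\le\|N\Pi\|+\theta\|N\|.
\]
By Lemma \ref{noise}(a) and (b), $\theta=O_P(n^{-1/2})$. Therefore, simultaneously for all $M$,
\[
\|MU\|_F\le2\|M\dot Z^T\|_F+O_P(n^{-1/2})\|M\|_F .
\]
Take $M=\one^TN$ and $M=B^TV$, and apply Lemma \ref{noise}, using $\|N\one\|\le n^{1/2}\|N\|$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{scores}]
Let $L$ be $I_n$ or $\one$. Orders of matrices in this proof refer to the Frobenius norm. We have $\Lambda^{-1/2}\Xi=Z+(n-1)^{-1/2}\nu\one^T$, where $\nu=\Lambda^{-1/2}H^T\mu=O(n^{-1/2})$ by (C-iv). Also $E\|ZL\|_F^2=kn/(n-1)$ and $\|\one^TL\|\le n$. Thus, by Lemma \ref{spec}(b),
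\begin{equation}
\Xi L=FG,\qquad\text{where}\quad G=(ZU)^{-1}\Lambda^{-1/2}\Xi L=O_P(1). \label{G}
\end{equation}

Put $g=(n-1)^{-1/2}V^T\mu_*$ and
\[
J=(n-1)^{-1}PX^TX-\delta P=P(Y^T\Xi+N+g\one^T).
\]
In matrix form, \eqref{score} reads
\begin{equation}
\tL^{1/2}\tXi=\frac{n-1}{n-2}\,U^T\Big\{J-\frac n{n-1}\diag(J)\Big\}. \label{exact}
\end{equation}
Indeed, this is the definition when $J$ is replaced by $J+\delta P$. The term $\delta P$ contributes nothing, because $\frac n{n-1}\diag(P)=I_n$ and $U^T(P-I_n)=0$.

By (C-iv) and Lemmas \ref{noise}(c) and \ref{spec}(c), $g=o_P(n^{-1/2}\sigma)$ and $U^Tg=o_P(\sigma/n)$. By Lemmas \ref{noise}(a) and \ref{spec}(c), $U^TNL=o_P(\sigma)$. Hence
\[
U^TJL=F^T\Xi L+U^TNL+U^Tg\one^TL=F^TFG+o_P(\sigma).
\]
Next, with $\bar z_j=\sum_lz_{jl}/n$,
\[
J_{ll}=\frac1{n-1}\sum_{j=1}^k\lambda_j(z_{jl}-\bar z_j)(z_{jl}+\nu_j)+N_{ll}-\frac{(N\one)_l}n+(Pg)_l .
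\]
The first term has second moment $O(\lambda_1^2/n^2)$. So, by (C-iii) and Lemma \ref{noise},
\[
\|\diag(J)L\|_F=\|\diag(J)\|_F\le O_P(n^{-1/2}\lambda_1)+\|\diag(N)\|_F+n^{-1/2}\|N\|+\|g\|=o_P(\sigma).
\]
Since $F^TFG=O_P(\lambda_1)$, replacing $(n-1)/(n-2)$ by $1$ in \eqref{exact} also costs $o_P(\sigma)$. With Lemma \ref{spec}(a), we arrive at
\begin{equation}
\tL^{1/2}\tXi L=\tL G+\Theta,\qquad \Theta=o_P(\sigma). \label{key}
\end{equation}

Both assertions follow from \eqref{G}, \eqref{key} and Lemma \ref{spec}. First,
\[
\|\tXi L\|_F^2-\|\Xi L\|_F^2=\tr\{G^T(\tL-F^TF)G+2G^T\Theta+\Theta^T\tL^{-1}\Theta\}=o_P(\sigma).
\]
Second, take $L=\one$. Since $[\tilde h_1,\dots,\tilde h_k]=(HF+VU)\tL^{-1/2}$,
\[
\frac{n\,r}{(n-1)^{1/2}}=(HF+VU)(G+\tL^{-1}\Theta)-HFG=HF\tL^{-1}\Theta+VU(G+\tL^{-1}\Theta).
\]
Here $\Lambda^{1/2}F\tL^{-1}=(U^TZ^T)^{-1}F^TF\tL^{-1}=O_P(1)$ and $G+\tL^{-1}\Theta=O_P(1)$. Multiplying by $B^T$ and using Lemma \ref{spec}(c) gives \eqref{resid}.
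\end{proof}

\section{Appendix: Proofs for Section 4}

We begin with the inequality that links the two samples. Let $\Omega_i=\sigma_i(I_p-A_i)+\Sigma_{i*}$, which is $\Sigma_i$ with every spike replaced by $\sigma_i$. For either population,
\[
\|\Omega\|_F^2=(k+1)\sigma^2,\qquad \|\Omega^{1/2}B\|_F^2=\sigma\|H^TB\|_F^2+\|\Sigma_*^{1/2}B\|_F^2 .
\]
Let $D_i$ be a matrix with $p$ rows that is a function of the $i$th sample. Call it \emph{moderate} if $\|B^TD_i\|_F\le O_P(1)\|\Omega_i^{1/2}B\|_F$ for every $B$ independent of that sample. Call it \emph{negligible} if this holds with $o_P(1)$. If $D_1$ and $D_2$ are moderate, then taking first $B=D_2$ and then $B=\Omega_1^{1/2}$ gives
\begin{equation}
\|D_1^TD_2\|_F^2\le O_P(1)\|\Omega_1^{1/2}D_2\|_F^2\le O_P(1)\tr(\Omega_1\Omega_2)=O_P(\sigma_1\sigma_2). \label{prod}
\end{equation}
If one of them is negligible, the same steps give $o_P(\sigma_1\sigma_2)$. By Lemma \ref{noise}(c), $V_i$ and $n_i^{1/2}\bar v_i$ are moderate. Note also that $\sigma_1\sigma_2/(n_1n_2)\le\tau^2$.

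\begin{proof}[Proof of Theorem \ref{main1}]
From the definitions and $A_i\bar x_i=\mu_{i*}+\bar v_i$,
\begin{align*}
\widehat T_*-T_*={}&\sum_{i=1}^2\frac{(\|\tXi_i\|_F^2-\|\Xi_i\|_F^2)-(\|\tXi_i\one\|^2-\|\Xi_i\one\|^2)}{n_i}\\
&+2(r_1^T\mu_{2*}+r_2^T\mu_{1*})+2(r_1^T\bar v_2+\bar v_1^Tr_2-r_1^Tr_2).
\end{align*}
The sum over $i$ is $o_P(\tau)$ by \eqref{norms}. For $i'\ne i$, \eqref{resid} with $B=\mu_{i'*}$ and (C-iv) give $r_i^T\mu_{i'*}=o_P(\sigma_i/n_i)$. By \eqref{resid} and (C-ii), $n_i^{1/2}r_i$ is negligible. So the last three products are $o_P(\tau)$ by \eqref{prod}. The theorem follows from \eqref{scale} and Proposition \ref{clt}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{var}]
Take two independent i.i.d.\ samples of noise vectors, of sizes $a,b\to\infty$ and with covariances $\Sigma_*,\Sigma_*'$. Then
\begin{equation}
\frac1{ab}\sum_{l=1}^a\sum_{s=1}^b(v_l^Tv_s')^2=\tr(\Sigma_*\Sigma_*')\{1+o_P(1)\}. \label{lln}
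\end{equation}
Indeed, each summand has mean $\tr(\Sigma_*\Sigma_*')$, and two summands that share no observation are independent. By \eqref{mom}, the left side has variance at most $c(1/a+1/b)\{\tr(\Sigma_*\Sigma_*')\}^2$.

Consider the cross term of $\widehat K_{1*}$. For either population, $S\widehat A=(HY+V)R(HY+V)^T=(V+D)(V+D)^T$, where
\[
D=(HY+V)R-V=HYR-V\one\one^T/n-VUU^T .
\]
The three terms on the right are negligible by Lemmas \ref{spec}(b), \ref{noise}(c) and \ref{spec}(c), respectively. Hence, by \eqref{prod} and \eqref{lln},
\begin{align}
\tr(S_1\widehat A_1S_2\widehat A_2)&=\|(V_1+D_1)^T(V_2+D_2)\|_F^2\notag\\
&=\|V_1^TV_2\|_F^2+o_P(\sigma_1\sigma_2)=\tr(\Sigma_{1*}\Sigma_{2*})+o_P(\sigma_1\sigma_2). \label{cross}
\end{align}

Now consider $\widehat\Psi$ for one population. By the theorem of Eckart and Young (1936), the sum of the squared singular values of a matrix beyond the $t$ largest is its squared Frobenius distance to the matrices of rank at most $t$. Let
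\[
W=\{(n'-1)(n''-1)\}^{-1/2}(v_l^Tv_s)_{l\le n'<s}.
\]
This is a bounded multiple of an off-diagonal block of $N$, so $\|W\|=o_P(\sigma)$. By \eqref{lln}, $\|W\|_F^2=\sigma^2\{1+o_P(1)\}$. Let $P'$ and $P''$ be the centering projections of orders $n'$ and $n''$. The matrix $S_{D(1)}-P'WP''$ is the contribution of the spikes and has rank at most $k$. The matrix $P'WP''-W$ has rank at most $2$. So $\widehat\Psi$ is at most $\|P'WP''\|_F^2$, and at least the squared distance from $W$ to the matrices of rank at most $2k+2$. Thus
\[
\|W\|_F^2-(2k+2)\|W\|^2\le\widehat\Psi\le\|W\|_F^2 ,
\]
and $\widehat\Psi=\sigma^2\{1+o_P(1)\}$. Together with \eqref{cross}, this gives $\widehat K_{1*}-K_{1*}=o_P(\tau^2)$, and \eqref{scale} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main2}]
It suffices to consider subsequences along which $\Delta_*/K_{1*}^{1/2}\to\rho\in[0,\infty]$.

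If $\rho<\infty$, then $K_*/K_{1*}\to1$. Theorem \ref{main1} and Proposition \ref{var} give $\widehat T_*/\widehat K_{1*}^{1/2}\Rightarrow N(\rho,1)$. So the rejection probability and the stated expression both tend to $\Phi(\rho-z_\alpha)$. Under $H_0$, (C-v) gives $\rho=0$, and this limit is $\alpha$.

If $\rho=\infty$, then $K_*/\Delta_*^2\to0$ by \eqref{scale}. Chebyshev's inequality and Theorem \ref{main1} give $\widehat T_*/\Delta_*=1+o_P(1)$, while $\widehat K_{1*}^{1/2}/\Delta_*=o_P(1)$ by Proposition \ref{var}. So the rejection probability and the stated expression both tend to $1$.
\end{proof}

\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Aoshima, M. and Yata, K. (2015). Asymptotic normality for inference on multisample, high-dimensional mean vectors under mild conditions. {\it Methodol. Comput. Appl. Probab.} {\bf 17}, 419--439.

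Aoshima, M. and Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. {\it Statist. Sinica} {\bf 28}, 43--62. Numbering follows arXiv:1602.02491.

Aoshima, M. and Yata, K. (2019). Distance-based classifier by data transformation for high-dimension, strongly spiked eigenvalue models. {\it Ann. Inst. Statist. Math.} {\bf 71}, 473--503.

Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statist. Sinica} {\bf 6}, 311--329.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.} {\bf 38}, 808--835.

Davis, C. and Kahan, W. M. (1970). The rotation of eigenvectors by a perturbation. III. {\it SIAM J. Numer. Anal.} {\bf 7}, 1--46.

Eckart, C. and Young, G. (1936). The approximation of one matrix by another of lower rank. {\it Psychometrika} {\bf 1}, 211--218.

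Heyde, C. C. and Brown, B. M. (1970). On the departure from normality of a certain class of martingales. {\it Ann. Math. Statist.} {\bf 41}, 2161--2165.

Jung, S. and Marron, J. S. (2009). PCA consistency in high dimension, low sample size context. {\it Ann. Statist.} {\bf 37}, 4104--4130.

Nakayama, Y. (2026). Sub-Gaussian HDLSS principal component analysis: high-probability theory and numerical evidence for NRM, CDM, and block noise reduction. arXiv:2611.29058.

Wang, R. and Xu, X. (2018). On two-sample mean tests under spiked covariances. {\it J. Multivariate Anal.} {\bf 167}, 225--249.

Yata, K. and Aoshima, M. (2010). Effective PCA for high-dimension, low-sample-size data with singular value decomposition of cross data matrix. {\it J. Multivariate Anal.} {\bf 101}, 2060--2077.

Yata, K. and Aoshima, M. (2012). Effective PCA for high-dimension, low-sample-size data with noise reduction via geometric representations. {\it J. Multivariate Anal.} {\bf 105}, 193--215.

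Yata, K. and Aoshima, M. (2013). PCA consistency for the power spiked model in high-dimensional settings. {\it J. Multivariate Anal.} {\bf 122}, 334--354.

\endgroup
\end{document}
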